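\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\Ehat}{\widehat{\mathcal E}}
\newcommand{\Ceq}{C^{\rm eq}}
\newcommand{\Copt}{C^{\rm opt}}

\title{Exact Universality of Active Networks and\\
Price-of-Anarchy Shape in Multicommodity BPR Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a universality theorem for nonatomic routing with costs
$c_e(x)=a_e+b_ex^d$, where $a_e,b_e>0$ and $d\geq2$ is any fixed integer.  The
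demands of $n$ origin--destination pairs range over a box, and finitely many
further pairs have fixed demands.  The sets of demands on which an edge is
unused in such a game are exactly the closed semialgebraic subsets of the box.
The same is true of the sets on which selfish routing is optimal and, apart
from the empty set, of the sets on which the Price of Anarchy is largest.
Every partition of the box by signs of finitely many polynomials is the
partition by active network of some game.  For every polynomial $g$ and every
$\rho$ strictly between $1$ and the worst-case bound for degree $d$, there is a
game with constant equilibrium and optimum active networks and
$\PoA=\rho+\omega g$, where $\omega$ is positive, analytic, and as close to
constant in ratio as desired.  For affine costs, in contrast, an edge is unused
on a finite union of polyhedra.  When $d\geq2$ and $n$ is part of the input,
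deciding whether PoA reaches a given level, or whether the active network
changes in the box, is $\exists\R$-complete.
\end{abstract}

\section{Introduction}

Consider nonatomic traffic between several origin--destination (OD) pairs, and
let $\mu$ be the vector of those demands that are allowed to vary.  Write
$\Ceq(\mu)$ for the total travel time at Wardrop equilibrium and $\Copt(\mu)$
for the least feasible total.  Their ratio
\[
 \PoA(\mu)=\frac{\Ceq(\mu)}{\Copt(\mu)}
\]
is the Price of Anarchy.  The edges that lie on some equilibrium shortest path
form the \emph{active network} $\Ehat(\mu)$.  We ask how the demand space can
be divided among active networks, and what PoA can do while the active network
stays fixed.

Affine costs leave little freedom.  With one OD pair, Cominetti, Dose, and
Scarsini showed that each active network occupies an interval of demands, on
which PoA is monotone or falls and then rises \cite{CDS}.  With several pairs,
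Wang, Shao, and Wu found polyhedral cells, on each of which the maximum of PoA
is attained on the boundary \cite{WSW}.  For nonlinear costs, these papers and
\cite{CDSPhase} give smoothness theorems rather than descriptions of shape.
D'Ambrosio recently certified a single-OD network with quartic BPR costs whose
PoA has an interior maximum while $\Ehat$ is constant \cite{DAmbrosio}.  This
raises the question of what restrictions remain under BPR costs.

We answer it for games in which further OD pairs carry fixed background
demand.  For every common integer degree $d\geq2$, we characterize the possible
sets of demands at which an edge is unused, at which equilibrium is optimal,
and at which PoA is worst.  The only restrictions are those that follow from
continuity and quantifier elimination.  Even with constant active networks,
$\PoA-\rho$ can be any polynomial times a positive, nearly constant factor.
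For instance, there is a quartic game with constant active networks on
$[17,24]$ whose PoA has maximum $2$, attained precisely at the demands
$18,19,\dots,23$.  With two varying demands, the maximum can be attained
precisely on a circle.

The closest results in spirit are Mn\"ev's theorem on realization spaces
\cite{Mnev} and the universality theorems for Nash equilibria of finite games
\cite{Datta,Levy,VV}.  Those describe solution sets, up to an equivalence or a
projection.  Here the equilibrium loads are the unique minimizer of a convex
function, and the prescribed set appears unchanged in the demand coordinates.
We know of no earlier theorem of this kind for Wardrop equilibria.

The main obstacle is feedback.  To produce a polynomial of high degree, we
store intermediate results as flows, and congestion that reads a flow also
disturbs it.  Weak coupling makes the disturbance small, as in approximation
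theorems for resistive circuits \cite{SM}, but an approximation does not
preserve a zero set.  We instead store each result in the \emph{direction} of
a vector of flows and arrange that feedback changes only its \emph{length}.
Hilbert's identity for powers of the Euclidean norm \cite{Hilbert,Reznick}
turns the resulting potential into BPR terms, and a voltage covering \cite{GT}
removes unwanted shortcuts.

\section{Model and optimality conditions}

Fix an integer $d\geq2$, put $p=d+1$, and fix a compact box
$\D\subset(0,\infty)^n$.  A \emph{game} is a finite directed multigraph with
costs
\[
 c_e(x)=a_e+b_ex^d,\qquad a_e,b_e>0,
\]
and finitely many OD pairs.  Of these, $n$ have demands $\mu\in\D$ and the
others have fixed positive demands.  Each pair may use every path from its
origin to its destination.  In terms of edge loads $x_e$, equilibria minimize
the Beckmann potential $\Phi$ \cite{BMW} and optima minimize the social cost
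$C$, where
\[
 \Phi=\sum_e\Bigl(a_ex_e+\frac{b_e}{p}x_e^p\Bigr),
 \qquad
 C=\sum_e\bigl(a_ex_e+b_ex_e^p\bigr).
\]
A flow is optimal exactly when it uses only shortest paths for the marginal
costs $a_e+pb_ex_e^d$.  The edges on those shortest paths form the optimum
active network.

Both load vectors are unique by strict convexity and continuous in $\mu$ by
Berge's theorem \cite{Berge}.  A set is \emph{semialgebraic} if it is a finite
Boolean combination of sets defined by polynomial inequalities.  By the
Tarski--Seidenberg theorem \cite{BCR}, the loads and PoA have semialgebraic
graphs.  Roughgarden's tight upper bound on PoA \cite{Roughgarden} is
\[
 \rho_d=\bigl(1-d\,p^{-p/d}\bigr)^{-1}<p;
\]
for example, $\rho_4\approx2.15$.

A \emph{max--min polynomial} is a function obtained from polynomials by taking
finitely many maxima and minima.  We write $|\cdot|$ for the Euclidean norm
and $a_\pm=\max(\pm a,0)$.

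\section{The universality theorem}

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $\D$ be as above.
\begin{enumerate}
\item[(a)] For any polynomials $P_1,\dots,P_q$ there is a game in which
$\Ehat(\mu)=\Ehat(\mu')$ if and only if $\sign P_i(\mu)=\sign P_i(\mu')$ for
all $i$.
\item[(b)] Let $g$ be a max--min polynomial, $1<\rho<\rho_d$, and $\theta>0$.
There are a game and a real-analytic function $\omega>0$ on $\D$ such that
$\max\omega\leq(1+\theta)\min\omega$ and
\[
 \PoA(\mu)=\rho+\omega(\mu)g(\mu)\qquad(\mu\in\D).
\]
If $g$ is a polynomial, the game can be chosen so that its equilibrium and
optimum active networks are each constant on $\D$.
\end{enumerate}
If $\rho$ and the polynomials involved are rational, all cost coefficients and
fixed demands can be taken rational.
\end{theorem}

\begin{theorem}\label{thm:sets}
For $d\geq2$ and $S\subseteq\D$, the following are equivalent.
\begin{enumerate}
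\item[(i)] $S$ is closed and semialgebraic.
\item[(ii)] In some game, $S$ is the set on which the equilibrium load of a
given edge is zero.
\item[(iii)] In some game, $S=\{\mu\in\D:\PoA(\mu)=1\}$.
\item[(iv)] $S$ is empty or, in some game, is the set of maximizers of $\PoA$
on $\D$.
\end{enumerate}
\end{theorem}

The condition $d\geq2$ is necessary.  For $d=1$ the equilibrium loads solve a
parametric quadratic program and are piecewise affine in $\mu$, so the sets in
(ii) are finite unions of polyhedra.

\subsection{Networks with a prescribed potential}

Choose an integer $R$ with $|(1,\mu)|\leq R-1$ on $\D$, and put
\[
 F=\{f=(f_0,\dots,f_n)\in\R_{\geq0}^{n+1}:|f|\leq R-1\}.
\]
We call the $f_i$ \emph{lane flows}; eventually $f$ will be $(1,\mu)$ or $0$.
Let $u$ range over a full-dimensional box
$U=\prod_j[\underline u_j,\overline u_j]$ with rational endpoints.  A
\emph{load form} is an affine function
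\[
 f_i+v\cdot u+c
\]
with rational coefficients and with $v\cdot u+c>0$ on $U$.  Let $\mathcal P$
be the space of polynomials in $(f,u)$ of degree at most $p$ in which no
monomial contains two different lane flows.  A polynomial is \emph{admissible}
if it lies in the interior, relative to $\mathcal P$, of the convex cone
generated by the $p$th powers of load forms.

\begin{lemma}[Realization]\label{lem:network}
Let $B$ be admissible and let $A=\alpha\cdot f+\beta\cdot u$ with every
$\alpha_i>0$.  There is a network with OD pairs $(s_i,t_i)$ of demand $f_i$,
further pairs of fixed demand, and feasible flows $X(f,u)$ for
$(f,u)\in F\times U$, with the following properties.
\begin{enumerate}
\item[(i)] For a constant $c$, the potential and social cost of $X(f,u)$ are
$\Phi=A+B/p+c$ and $C=A+B+c$.
\item[(ii)] No edge enters $s_i$ or leaves $t_i$.  The edges are divided into
resources, lane connectors, and nonempty classes of $j^+$- and
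$j^-$-connectors for each $j$.  The loads of the last two are fixed positive
multiples of $u_j-\underline u_j$ and $\overline u_j-u_j$, respectively.
\item[(iii)] If $u$ minimizes $\Phi(f,\cdot)$ on $U$, then $X(f,u)$ is an
equilibrium and the $s_i$--$t_i$ distance is $\partial\Phi/\partial f_i$.  All
resources are active.  Each lane connector is on a shortest path of one pair
$(s_i,t_i)$ and of no other pair.  The $j^\pm$-connectors are active exactly
when $\pm\partial\Phi/\partial u_j\leq0$.
\end{enumerate}
Statement (iii) also holds for optima, with $C$ and marginal costs.  If $A$
and $B$ are rational, so are $c$ and the network data.
\end{lemma}

\begin{proof}
For a small rational $\eta>0$, admissibility gives
\begin{equation}\label{eq:decomposition}
 B=\sum_kb_k\ell_k^p+\eta\sum_if_i^p
 +\eta\sum_j\bigl((u_j-\underline u_j)^p+(\overline u_j-u_j)^p\bigr)
\end{equation}
with load forms $\ell_k$ and weights $b_k>0$.  The weights solve a linear
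system, so they can be taken rational if $B$ is.  Let $N$ be a common
denominator of the coefficients of the $\ell_k$, and put
$u_j^+=(u_j-\underline u_j)/N$ and $u_j^-=(\overline u_j-u_j)/N$.  A form
$\ell_k=f_{i(k)}+v\cdot u+c$ can be rewritten as
\[
 \ell_k=f_{i(k)}+\sum_j\bigl(m_{kj}^+u_j^++m_{kj}^-u_j^-\bigr)+c_k,
\]
where $m_{kj}^\pm=N(v_j)_\pm$ are nonnegative integers and
$c_k=\min_U(v\cdot u+c)>0$.

We first build a base graph with prescribed walks.  Take vertex-disjoint
edges, one for each $k$, and call them resources.  Resource $k$ has
coefficient $b_k$ and its own OD pair, of demand $c_k$, from its tail to its
head.  Lane $i$ is a path from a new vertex $s_i$ to a new vertex $t_i$ that
visits once each resource with $i(k)=i$.  It carries flow $f_i$.  For each $j$,
create a new origin and destination with the fixed demand $u_j^++u_j^-$, and
join them by two walks $j^\pm$.  The walk $j^\pm$ visits resource $k$ exactly
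$m_{kj}^\pm$ times and carries flow $u_j^\pm$.  In every lane or walk, each
step before, between, or after the resources is a new edge, called a
connector.  Resource $k$ now has load $\ell_k$.

Distribute the $\eta$-terms of \eqref{eq:decomposition} among the connectors
of the corresponding lanes and walks, so that every $b_e$ is positive.  Give
the edges of lane $i$ positive free-flow times with sum $\alpha_i$.  Give each
$j^\pm$-connector a free-flow time exceeding the marginal cost of every lane
on $F\times U$, in such a way that the total on $j^+$ minus the total on $j^-$
is $N\beta_j$.  The formulas in (i) then hold in the base graph.  Lane $i$
costs $\partial\Phi/\partial f_i$, and the cost of $j^+$ minus that of $j^-$
is $N\,\partial\Phi/\partial u_j$.

The base graph may contain shortcuts, so we pass to a cover.  Let $\Gamma$ be
the vector space over $\mathbb F_2$ with one basis vector for each
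$j^\pm$-connector that is not last on its walk.  Label each such connector by
its basis vector.  Label the last connector of a walk $j^\pm$ by the sum of
the labels of the earlier ones, and label all remaining edges by $0$.  Replace
an edge $w\to w'$ of label $\lambda$ by the edges
\[
 (w,\gamma)\to(w',\gamma+\lambda),\qquad\gamma\in\Gamma.
\]
Replace each fixed pair $(o,o')$ by the pairs $((o,\gamma),(o',\gamma))$,
sharing its demand equally.  Merge all copies of $s_i$, and all copies of
$t_i$.  Multiply every $b_e$ by $|\Gamma|^d$.

Every prescribed walk has total label $0$, so its lifts join the required
pairs.  The lifts are simple paths: along a walk $j^\pm$, different resource
visits have different partial sums of labels.  Let $X(f,u)$ divide each
prescribed flow equally among its $|\Gamma|$ lifts.  Each copy of an edge
carries the fraction $1/|\Gamma|$ of the base load, and so has the same cost
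and marginal cost as the base edge.  This proves (i) and (ii).

Now consider an arbitrary path for a copy of pair $j$.  It ends with a copy of
the last connector of one walk, say $j^+$.  It contains no other last
connector, because destinations have no outgoing edges.  Its total label is
$0$, so it contains a copy of every earlier connector of $j^+$.  Each of these
is followed by the corresponding resource, which is the only edge leaving that
connector's head.  The projection of the path therefore contains all edges of
$j^+$, with multiplicity.  It costs at least as much as $j^+$, with equality
only if it contains nothing else.

An $s_i$--$t_i$ path is either a lift of lane $i$, or uses some
$j^\pm$-connector and is strictly longer.  The pair attached to a resource has
only one path.  Hence the Wardrop conditions for $X(f,u)$ are precisely the
first-order conditions for minimizing $\Phi(f,\cdot)$ on $U$, and the shortest
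paths are as described in (iii).  The same argument applies to marginal costs.
\end{proof}

\subsection{Exact computation in directions}

We use two kinds of \emph{gate}.  Each consists of a map $G$ between Euclidean
spaces and a homogeneous polynomial map $\Theta$ of degree $m$.
\begin{itemize}
\item A \emph{square} has $m=2$ and $G(\xi)=\Theta(\xi)=\xi\otimes\xi$.
\item A \emph{split} along a linear form $\ell$ has $m=1$.  Choose $c>0$ and a
linear map $J$ with $c^2\ell(\xi)^2+|J\xi|^2=|\xi|^2$, and put
\[
 G(\xi)=\bigl(c\,\ell(\xi)_+,\;c\,\ell(\xi)_-,\;J\xi\bigr),\qquad
 \Theta(\xi)=\bigl(c\,\ell(\xi),\;-c\,\ell(\xi),\;J\xi\bigr).
\]
The first two output coordinates are called \emph{one-sided}.
\end{itemize}
If $\ell$ is rational, $c$ and $J$ can be taken rational, since a positive
definite rational quadratic form is a sum of squares of rational linear forms.
A split satisfies
\begin{equation}\label{eq:recover}
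 \Theta^{\mathsf T}G(\xi)=\xi.
\end{equation}
Both gates are positively homogeneous of degree $m$ and satisfy
$|G(\xi)|=|\xi|^m$.  If the one-sided coordinates of $y$ are nonnegative, then
\begin{equation}\label{eq:CS}
 \langle y,\Theta(\xi)\rangle\leq\langle y,G(\xi)\rangle\leq|y|\,|\xi|^m,
\end{equation}
with equality throughout when $y$ is a nonnegative multiple of $G(\xi)$.

A chain of gates $G_1,\dots,G_k$ defines $Y_0(f)=f$ and
$Y_j(f)=G_j(Y_{j-1}(f))$.  It \emph{computes} a function of $\mu$ if that
function is a linear form in $Y_k(1,\mu)$.  A chain of $k$ squares computes
all polynomials of degree at most $2^k$.  Appending a split preserves every
computed function, by \eqref{eq:recover}, and adds the positive part of any
chosen one.  Since $\max(a,b)=a+(b-a)_+$ and $\min(a,b)=a-(a-b)_+$, every
max--min polynomial is computed by some chain.

To implement a chain, we perturb a rotation-invariant potential.  Put
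$r=\lfloor p/2\rfloor$ and
\[
 \Omega(\tau,w)=\tau^{p-2r}\bigl(\tau^2+|w|^2\bigr)^r,
 \qquad(\tau,w)\in\R\times\R^\nu.
\]
The next lemma is a version of Hilbert's identity \cite{Hilbert,Reznick}.

\begin{lemma}\label{lem:hilbert}
There is a finite set $V\subset\Q^\nu$ such that, among forms of degree $p$,
$\Omega$ is interior to the cone generated by $(\tau+v\cdot w)^p$, $v\in V$.
\end{lemma}

\begin{proof}
Let $(Z_0,Z)$ be a standard Gaussian vector.  For every integer $j\geq1$,
$\mathbb E(Z_0\tau+Z\cdot w)^{2j}$ is a positive multiple of
$(\tau^2+|w|^2)^j$.  Take $j=\lceil p/2\rceil$, and differentiate once in
$\tau$ if $p$ is odd.  In either case $\Omega$ is a positive multiple of
\[
 \mathbb E\Bigl[Z_0^{2j}\bigl(\tau+(Z/Z_0)\cdot w\bigr)^p\Bigr].
\]
Let $\varphi$ be a nonzero linear functional that is nonnegative on
$(\tau+v\cdot w)^p$ for all rational $v$.  Then
$v\mapsto\varphi((\tau+v\cdot w)^p)$ is a nonnegative polynomial.  It is
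nonzero, because its coefficients are positive multiples of the values of
$\varphi$ on monomials.  Thus $\varphi(\Omega)>0$.  By separation, $\Omega$ is
interior to the cone generated by all rational $v$.  Finitely many $v$ suffice
to generate the vertices of a small simplex around $\Omega$.
\end{proof}

Given a chain, let $u=(z,y)$, where $z\in\R^{n+1}$, $y=(y_1,\dots,y_k)$, and
$y_j$ lies in the output space of $G_j$.  Let $U$ be the box in which
one-sided coordinates range over $[0,R]$ and all others over $[-R,R]$.

\begin{lemma}[Exact computation]\label{lem:compute}
For every chain and every $\theta>0$ there is an admissible polynomial
$H(f,u)$, rational if the gates are, with the following properties.  The
function $H(0,\cdot)$ is minimized on $U$ at $u=0$.  For $0\neq f\in F$, the
function $H(f,\cdot)$ is minimized at a point $u(f)$ with
\[
 z=f,\qquad y_j=\omega_j(f)\,Y_j(f),\qquad |y|<R.
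\]
On $F\setminus\{0\}$, the minimum value $W(f)$ and the scalars $\omega_j(f)$
are analytic, $\omega_j>0$, and $\sup\omega_j\leq(1+\theta)\inf\omega_j$.
\end{lemma}

\begin{proof}
Introduce a vector $y_0\in\R^{n+1}$ and a scalar $\zeta$, and consider the
form of degree $p$
\begin{equation}\label{eq:Psi}
 \Psi(\tau,y_0,y,\zeta)=\Omega\bigl(\tau,(y_0,y,\zeta)\bigr)
 -\varepsilon\sum_{j=1}^k\tau^{d-m_j}\langle y_j,\Theta_j(y_{j-1})\rangle.
\end{equation}
It is a polynomial because $d\geq2$.  For small rational
$\varepsilon\in(0,1/4]$, it is interior to the cone of
Lemma~\ref{lem:hilbert}.  For large integers $M$ and $T$, chosen in that
order, put
\[
 \tau(f)=T+M\sum_if_i,\qquad h(f,y)=\Psi(\tau(f),f,y,0).
\]

\emph{Separating the lanes.}  The polynomial $h$ contains products of
different lane flows, which we remove with the help of $z$.  Let $f^{(i)}$ be
the vector $z$ with $(n+1)(f_i-z_i)$ added to coordinate $i$, and define
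\[
 H(f,z,y)=\frac1{n+1}\sum_{i=0}^n
 \Psi\bigl(\tau(f^{(i)}),f^{(i)},y,f_i-z_i\bigr).
\]
The arguments of the $i$th summand are a basis of the affine functions of
$(f_i,u)$.  Substitution is therefore an isomorphism from forms of degree $p$
to polynomials of degree at most $p$ in $(f_i,u)$.  It turns each
$\tau+v\cdot w$, $v\in V$, into $T$ plus a rational linear function that does
not depend on $T$.  The coefficient of $f_i$ is positive for large $M$, and
for large $T$ the result is then a positive multiple of a load form.  So the
$i$th summand is interior to the cone generated by $p$th powers of load forms
in $(f_i,u)$.  These $n+1$ spaces of polynomials span $\mathcal P$, so $H$ is
admissible.

For large $T$, the polynomial $h$ is convex on any given ball, since it is a
nonnegative combination of $p$th powers of affine functions that are positive
there.  Also, $\Psi$ increases with $\zeta^2$ when $\tau>0$, and the mean of
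the $f^{(i)}$ is $f$.  Jensen's inequality gives
\[
 H(f,z,y)\geq\frac1{n+1}\sum_ih(f^{(i)},y)\geq h(f,y)=H(f,f,y)
\]
on $F\times U$.  It remains to minimize $h(f,\cdot)$.  Write $y_0=f$ and
$\tau=\tau(f)$, and take $T$ so large that every $|y_j|<\tau$ on $F\times U$.

\emph{The directions.}  By \eqref{eq:CS},
\[
 h(f,y)-h(f,0)
 \geq\tau^{d-1}\Bigl(|y|^2-\varepsilon\sum_{j=1}^k|y_j|\,|y_{j-1}|\Bigr)
 \geq\tau^{d-1}|y|\bigl((1-\varepsilon)|y|-\varepsilon|f|\bigr).
\]
Every minimizer thus has $|y|\leq|f|<R$.  This settles the case $f=0$.

For $f\neq0$, take a minimizer and replace all the $y_j$ simultaneously by
$|y_j|\,Y_j/|Y_j|$.  The new point is still in the box, and $\Omega$ is
unchanged.  Every inner product in \eqref{eq:Psi} now attains its upper bound
\eqref{eq:CS}, which depends only on the lengths.  Hence the new point is also
a minimizer, and its directions are exactly those of the $Y_j$.

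\emph{The lengths.}  Put $\sigma_j=|y_j|/\tau\in[0,1)$.  Along these
directions,
\begin{equation}\label{eq:radial}
 \frac h{\tau^p}=\Bigl(1+\sum_{j=0}^k\sigma_j^2\Bigr)^r
 -\varepsilon\sum_{j=1}^k\sigma_{j-1}^{m_j}\sigma_j.
\end{equation}
If $\sigma_j=0<\sigma_{j-1}$, the derivative in $\sigma_j$ is negative.
Because $\sigma_0>0$, every $\sigma_j$ is therefore positive at the minimum.
With $\kappa=2r(1+\sum_{j=0}^k\sigma_j^2)^{r-1}\geq2$, stationarity reads
\begin{equation}\label{eq:stationary}
 \kappa\sigma_j=\varepsilon\sigma_{j-1}^{m_j}
 +\varepsilon m_{j+1}\sigma_j^{m_{j+1}-1}\sigma_{j+1},
\end{equation}
where the last term is absent for $j=k$.  The Hessian of \eqref{eq:radial} in
$(\sigma_1,\dots,\sigma_k)$ is at least $(2-6\varepsilon)I$ on the unit cube.
The stationary point is thus unique, and it is analytic in
$\sigma_0=|f|/\tau$ by the implicit function theorem.  Hence $W$ and
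$\omega_j=\tau\sigma_j/|Y_j|$ are analytic.

Descending induction in \eqref{eq:stationary} gives $\sigma_j\leq\sigma_{j-1}$
together with
\[
 (\kappa-2\varepsilon)\sigma_j\leq\varepsilon\sigma_{j-1}^{m_j}
 \leq\kappa\sigma_j.
\]
As $T\to\infty$, we have $\kappa\to2r$ and $\tau/T\to1$ uniformly.  The choice
of $M$ does not depend on $\varepsilon$.  So, as $\varepsilon\to0$ and
$T\to\infty$,
\[
 \omega_0=1,\qquad
 \omega_j=(1+o(1))\,\frac{\varepsilon}{2r}\,T^{1-m_j}\,\omega_{j-1}^{m_j}
\]
uniformly in $f$.  This gives the bound on $\sup\omega_j/\inf\omega_j$.
\end{proof}

\subsection{Prescribed active networks and efficient demands}

Put $\Sigma=\sum_if_i$.  In this subsection $f=(1,\mu)$, so lane $0$ is one
more pair of fixed demand.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take enough squares to compute all the $P_i$, followed by one split along each
$P_i$.  Apply Lemma~\ref{lem:network} with $A=\Sigma$ and $B=pH$.  Then
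$X(f,u(f))$ is an equilibrium.  A coordinate of $u(f)$ is at an endpoint of
its range only if it is one-sided and zero.  The partial derivatives of $\Phi$
in all other coordinates of $u$ vanish.

Suppose that $G_j$ is the split along $P_i$ and that the coordinate of $y_j$
proportional to $(P_i)_\pm$ is zero.  Differentiate \eqref{eq:Psi} in that
coordinate.  The gradient of $\Omega$ in $y_j$ is parallel to $y_j$.  By
\eqref{eq:recover}, so is the gradient of the term for $G_{j+1}$, if there is
one.  Neither contributes.  The remaining term gives a positive multiple of
$\mp P_i(\mu)$.

By Lemma~\ref{lem:network}(iii), the connectors whose load is proportional to
this coordinate are active exactly when $\pm P_i(\mu)\geq0$.  All edges
outside these $2q$ classes are always active.  So the active network and the
sign vector determine each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
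Each of (ii)--(iv) implies (i), since the loads and PoA are continuous and
semialgebraic.  Assume (i).  The finiteness theorem \cite[Theorem~2.7.2]{BCR}
says that a closed semialgebraic set has the form
$\bigcup_i\bigcap_j\{P_{ij}\geq0\}$ for finitely many polynomials $P_{ij}$.
Hence $S$ is the zero set of the nonnegative max--min polynomial
\[
 g=\bigl(\min_i\max_j(-P_{ij})\bigr)_+.
\]
Take a chain computing $g$ and append a split along $g$.  Let $u_*$ be the
first output coordinate of this split.  At $u(f)$ it is a positive multiple of
$g(\mu)$.  With $A=\Sigma$ and $B=pH$, a connector whose load is proportional
to $u_*$ proves (ii).

For (iii), take $A=\Sigma+\delta u_*$ and $B=pH-\delta u_*$, which is
admissible for small rational $\delta>0$.  Up to a constant,
\[
 C=pH+\Sigma,\qquad \Phi=H+\Sigma+\frac{d\delta}{p}\,u_*.
\]
The flow $X(f,u(f))$ is optimal.  If $\mu\in S$, then $u(f)$ minimizes both
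$H$ and $u_*$ on $U$, so this flow is also an equilibrium.  If $\mu\notin S$,
then $0<u_*<R$ and $\partial H/\partial u_*=0$, so decreasing $u_*$ lowers
$\Phi$.  The unique optimal loads are then not the equilibrium loads, and
$\PoA(\mu)>1$.

Finally, (iv) follows by applying Theorem~\ref{thm:main}(b), proved in the
next section, to $-g$.
\end{proof}

\section{A two-copy mechanism}

The social cost of the computing network is dominated by $pW(f)$, which is
unrelated to $g$.  We cancel this term by offering two versions of the
network.  Selfish traffic chooses the first and optimal traffic the second,
where the same term is divided by $\rho$.

Fix a chain computing $g$, made of squares alone if $g$ is a polynomial.  Let
$L(u)$ be the corresponding linear form in $y_k$, so that
$L(u(f))=\omega_k(f)g(\mu)$ at $f=(1,\mu)$.

\begin{proposition}\label{prop:mechanism}
For $1<\rho<p$ there are a game and constants $\delta>0$ and $c$ such that
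$\Copt$ is analytic on $\D$ and
\[
 \Ceq(\mu)-\rho\,\Copt(\mu)=\delta\,\omega_k(1,\mu)\,g(\mu)+c.
\]
Both active networks are constant if the chain has no splits.  If $\rho$, $L$,
and the gates are rational, so are the game and the constants.
\end{proposition}

\begin{proof}
Choose a rational $\delta>0$ such that $pH+\delta(f_0+1/d)L$ is admissible.
For any $\Lambda>0$, it stays admissible after adding $\Lambda\Sigma$ and a
suitable constant $c'$.  Indeed,
\[
 \Lambda f_i+\frac{\Lambda K}{p}=\frac{\Lambda}{pK^d}(f_i+K)^p+O(1/K)
\]
coefficientwise as the integer $K$ grows, and $f_i+K$ is a load form.  Apply
Lemma~\ref{lem:network} to
\begin{align*}
 A_1&=\Sigma-\frac\delta dL,
 &B_1&=pH+\delta\Bigl(f_0+\frac1d\Bigr)L+\Lambda\Sigma+c',\\
 A_2&=\frac{1+\Lambda}{\rho}\,\Sigma,
 &B_2&=\frac p\rho\,H.
\end{align*}
Up to additive constants, the two networks have
\begin{align*}
 \Phi_1&=H+\frac\delta p(f_0-1)L+\Bigl(1+\frac\Lambda p\Bigr)\Sigma,
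 &C_1&=pH+\delta f_0L+(1+\Lambda)\Sigma,\\
 \rho\,\Phi_2&=H+(1+\Lambda)\Sigma,
 &\rho\,C_2&=pH+(1+\Lambda)\Sigma.
\end{align*}
Identify their vertices $s_i$, and likewise their vertices $t_i$, and give
these pairs the demands $(1,\mu)$.  By Lemma~\ref{lem:network}(ii), every path
stays in one network.  Table~\ref{tab:lanes} lists the $s_i$--$t_i$ distances.
Its error terms are bounded on $F\times U$ independently of $\Lambda$.

\begin{table}[ht]
\centering
\caption{Lane distances in the two networks.}
\label{tab:lanes}
\begin{tabular}{@{}ccc@{}}
\toprule
network & cost & marginal cost \\
\midrule
1 & $\Lambda/p+O(1)$ & $\Lambda+O(1)$ \\
2 & $\Lambda/\rho+O(1)$ & $\Lambda/\rho+O(1)$ \\
\bottomrule
\end{tabular}
\end{table}

Take $\Lambda$ to be a large integer.  Since $1<\rho<p$, network 1 is strictly
cheaper and network 2 has strictly smaller marginal cost.  The lane flows in
the two networks are therefore $(1,\mu)$ and $0$ at equilibrium, and $0$ and
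$(1,\mu)$ at the optimum.

The $L$-term vanishes from $\Phi_1$ when $f_0=1$, and from $C_1$ when $f_0=0$.
In all four cases, then, $u$ is the minimizer of $H$ given by
Lemma~\ref{lem:compute}.  A network with zero lane flows has $u=0$ and
contributes a constant, rational if the data are.  With $f=(1,\mu)$, we obtain
\begin{align*}
 \Ceq(\mu)&=pW(f)+(1+\Lambda)\Sigma+\delta\,\omega_k(f)g(\mu)+\text{constant},\\
 \rho\,\Copt(\mu)&=pW(f)+(1+\Lambda)\Sigma+\text{constant}.
\end{align*}

If there are no splits, all these minimizers are interior to $U$.  By
Lemma~\ref{lem:network}(iii), the inactive edges are then exactly the lane
connectors of network 2 at equilibrium, and those of network 1 at the optimum.
\end{proof}

It remains to remove $c$.  We do so by adding costs that affect no existing
route choice, an idea taken from the serial-edge identity of \cite{DAmbrosio}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
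Consider two parallel edges with unit demand and costs $\eta+x^d$ and
$a+\eta x^d$.  Choose a rational $x_*$ slightly above $p^{-1/d}$, then a small
rational $\eta>0$, and put
\[
 a=\eta+px_*^d-p\eta(1-x_*)^d>1+\eta.
\]
The equilibrium uses only the first edge, while the optimum sends $x_*$ along
it.  Both social costs are rational.  Their ratio tends to $\rho_d$ as
$\eta\to0$ and $x_*\to p^{-1/d}$, so we can make it exceed $\rho$.

A single edge has ratio $1<\rho$.  For every large integer $K$, we can
therefore scale the costs of these two fixed-demand games by positive factors
so that together they have optimum cost $K$ and equilibrium cost $\rho K-c$.
Add them as separate components to the game of
Proposition~\ref{prop:mechanism}.  The enlarged game satisfies
\[
 \PoA=\rho+\omega g,\qquad
 \omega(\mu)=\frac{\delta\,\omega_k(1,\mu)}{\Copt(\mu)}.
\]
The numerator is as close to constant in ratio as desired by
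Lemma~\ref{lem:compute}, and so is the denominator once $K$ is large.
\end{proof}

\section{Certification and scope}

The example in \cite{DAmbrosio} rests on exact certificates for constant
support and for comparisons of PoA values.  The constructions above determine
the complexity of such questions over a box.  Recall that $\exists\R$ is the
class of problems reducible in polynomial time to the truth of an existential
sentence over the real numbers.

\begin{corollary}\label{cor:complexity}
Fix an integer $d\geq2$ and a rational $\rho\in(1,\rho_d)$.  Given a rational
game and box, with $n$ part of the input, each of the following questions is
$\exists\R$-complete.
\begin{enumerate}
\item[(1)] Is $\PoA(\mu)\geq\rho$ for some $\mu\in\D$?
\item[(2)] Is $\PoA(\mu)=1$ for some $\mu\in\D$?
\item[(3)] Is $\Ehat$ nonconstant on $\D$?
\end{enumerate}
Question (1) remains hard for games whose equilibrium and optimum active
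networks are constant.
\end{corollary}

\begin{proof}
For membership, quantify over one or two demand vectors and over the edge
flows and shortest-path distances of each OD pair.  The Bellman, equilibrium,
and optimality conditions form a formula of polynomial size.

For hardness, we use the theorem of Abrahamsen, Adamaszek, and Miltzow that it
is $\exists\R$-complete to decide whether a system of equations of the forms
\[
 \mu_i=1,\qquad\mu_i+\mu_j=\mu_l,\qquad\mu_i\mu_j=1
\]
has a solution in $[1/2,2]^n$ \cite{AAM}.  Write a nonempty system as
$P_1=\dots=P_q=0$.  Each equation gets gadgets whose lanes are lane $0$ and
those of its own variables.  There are finitely many types of equation, so all
gadgets come from a fixed finite list.

Order the gadgets and join the lanes of each variable in series in that order.
A path that leaves a gadget cannot return, and a path can change to another
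variable's lane only through a $j^\pm$-connector.  Raise the free-flow time of
each such connector above the marginal cost of every joined lane, adding the
same total to the walks $j^+$ and $j^-$.  Increments of size $O(q)$ suffice.
The gadget flows then combine to give the equilibrium and the optimum.  The
social costs add, and the increments contribute the same rational constant to
both.

For (1), use Proposition~\ref{prop:mechanism} with $g=-P_i^2$.  Remove the
total constant as in the proof of Theorem~\ref{thm:main}(b), which requires
solving two rational linear equations.  Then $\Ceq-\rho\Copt$ is a sum of the
$-P_i^2$ with positive weights, and both active networks are constant.  For
(2), use the gadgets from the proof of Theorem~\ref{thm:sets}(iii) with
$g=P_i^2$.

For (3), compute $g=-P_i^2$ by squares and use two gadgets for each equation,
with $A=\Sigma$ and
\[
 B=p\bigl(H+\delta(f_0-1)L\bigr)\qquad\text{or}\qquad B=pH,
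\]
where $\delta>0$ is small.  At $f_0=1$ they have the same minimizer $u(f)$,
and lane $0$ is longer in the second by a positive multiple of $P_i^2$.  Join
the lanes $0$ of the first kind in series, and likewise those of the second
kind.  Only gadgets of the second kind keep their own unit demand on lane $0$.
Add one pair of unit demand whose destination is the common end of the two
series.  Its origin reaches the first series by an edge of cost $1+x^d$, and
the second by an edge of cost $2+x^d$.

Sending this pair through the first series gives an equilibrium.  The edge of
cost $2+x^d$ is active exactly when all $P_i$ vanish, and every other edge is
always active.  Since $P_1$ does not vanish on the whole box, $\Ehat$ is
nonconstant exactly when the system has a solution.
\end{proof}

All the constructions use additional OD pairs of fixed demand, and their
number depends on the prescribed set or function.  We do not prove the
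theorems for a single OD pair without background traffic, for demands that all
scale together, or for noninteger exponents.  The networks are large and
finely tuned, and no lower bound is claimed for the factor $\omega$.  Thus
Theorem~\ref{thm:main} prescribes the sign of $\PoA-\rho$ exactly and its
profile to any relative accuracy, but it does not prescribe the amplitude.

\end{document}
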